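# Two-Sided Noise Injection and Hindsight Cloning Prevent Compounding Error for Arbitrary Demonstrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise injection is known to prevent exponential compounding error in continuous behavior cloning when the demonstrator is a deterministic, Markovian, smooth and exponentially stabilizing feedback law. We remove all four requirements. Add Gaussian noise both to what the demonstrator sees and to what it commands, then regress the executed action on the true state and the next few observations and commands. The target of this regression is exactly the mean action of a maximum-entropy optimal tracking controller, and it is the same for every demonstrator. On unknown smooth dynamics, any smooth policy that fits this target to a fixed fraction of the noise level can execute plans to arbitrarily fine precision, with error amplification independent of horizon and dimension. We need the dynamics to be stabilizable along the demonstrations, which is necessary, and the noisy data to cover the clean data at a fixed coarse resolution. No interaction, dynamics model, stabilizing oracle or test-time noise is used. Two lower bounds show that neither direct generative cloning nor actuator noise alone gives such a guarantee.

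## 1 Introduction

In continuous imitation learning, a small fitting error moves the system off the data, where the next error may be larger. Simchowitz et al. (2025) showed that on unstable dynamics this compounding can be exponential in the horizon for every learner that sees only clean demonstrations. Zhang et al. (2025) proved that a non-interactive remedy works: perturb the demonstrator's actions and clone its corrections.

Their guarantee comes from copying the demonstrator's feedback gains, so it needs a deterministic, Markovian, smooth and exponentially stabilizing demonstrator. People choose between strategies, act on hidden intentions, switch abruptly and ignore small errors. Zeng et al. (2026) point out this gap for non-Markovian demonstrators. Block et al. (2023) allow general demonstrators, but assume an oracle that supplies a stabilizing controller along every demonstration. This leaves a basic question.

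> Can an arbitrary demonstrator be imitated on unknown, unstable dynamics, without compounding error, by supervised learning on data collected in advance?

**Contributions.** We answer yes for smooth stabilizable dynamics, provided the noisy data coarsely cover the clean data. The method consists of two practices.

**Practice 1: Hindsight Cloning.** Perturb both the demonstrator's observations and its commands. Predict the executed action from the true state and a chunk of future observations and commands. For every demonstrator and every deterministic plant, the best predictor is an optimal tracking controller (Theorem 1).

**Practice 2: Plan and Track.** Sample a plan from a generative model of clean demonstrations, and execute it with the hindsight policy as feedback. Plan errors and disturbances are amplified by a factor independent of horizon and dimension (Theorem 2).

**Surprising Takeaways.**

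- *The demonstrator need not know how to stabilize.* It only has to bring the system to the relevant states. A demonstrator that ignores small errors teaches the same regulator as one that corrects them.
- *Actuator noise can miss the dangerous directions.* A general demonstrator can cancel it so well that an unstable mode is exponentially faint in the data (Proposition 3.2). Sensor noise prevents this.
- *Coarse data give fine control.* The noise level, the coverage radius and the required regression accuracy do not depend on the precision sought at deployment.

## 2 Preliminaries

The plant is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $d=d_x+d_u$. The learner does not know $f$. Write $\zeta_t=(x_t,u_t)$. A trajectory $\tau=\zeta_{1:T}$ is *feasible* if it obeys the dynamics.

**Definition 2.1 (Demonstrator).** A demonstrator consists of a random seed $\omega$, which may depend on $x_1$, and measurable rules $a_t=\mathsf a_t(\omega,y_{1:t})$ that map observations to commands. In a *clean* demonstration, $y_t=x_t$ and $u_t=a_t$. We write $\mathbb P$ for the resulting law of $\tau$.

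Every law on feasible trajectories arises in this way. The **trajectory error** of a rollout $\hat\tau$ is

$$J_{\rm Traj}=\inf\ \mathbb E\sum_{t=1}^T\min\{1,\|\hat\zeta_t-\zeta_t\|^2\},$$

where the infimum is over couplings of $\hat\tau$ and $\tau\sim\mathbb P$ with the same initial state. For deterministic policies this is the error studied by Zhang et al.

**The compounding errors problem.** Two earlier results set the context. Our proofs do not use them.

**Theorem A (informal).**

1. *(Simchowitz et al. 2025, Theorem 4.)* There is a family of smooth plants with smooth stabilizing experts on which every learner given only clean demonstrations suffers compounding error exponential in $T$.
2. *(Zhang et al. 2025, Theorem 2.)* Let the plant be smooth. Let the expert be deterministic, Markovian, Lipschitz and smooth, with an exponentially incrementally input-to-state stable (EISS) closed loop. Mix clean demonstrations with demonstrations under small actuator noise $\sigma$. Then every Lipschitz, smooth policy has trajectory error at most $O(T\sigma^{-2})$ times its regression error on the mixture.

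We replace stability of the demonstrator by a property of the plant.

**Definition 2.2 (Stabilizability).** For a feasible $\tau$, let $[A_t\ B_t]=\nabla f(\zeta_t)$. We call $\tau$ *$\Gamma$-stabilizable* if, for every $t$ and $v\in\mathbb R^{d_x}$, there is a sequence $\psi_j=(\psi_j^x,\psi_j^u)$ with

$$\psi_t^x=v,\qquad \psi^x_{j+1}=A_j\psi_j^x+B_j\psi_j^u,\qquad \sum_{j=t}^T\|\psi_j\|^2\le\Gamma\|v\|^2 .$$

The restriction of such a trajectory to an interval is a *stabilizable segment*.

Controllability is not required. Both regimes of Zhang et al., an EISS plant and a Lipschitz expert with an EISS closed loop, give a $\Gamma$ independent of $T$, as one sees by linearizing the stability inequality.

**Additional Notation.** For a sequence $Z$, $\|Z\|_p$ is the $\ell^p$ norm of $(\|Z_t\|)_t$, and $\|Z\|=\|Z\|_2$. Matrices carry the operator norm. A map is *$M$-smooth* if its Jacobian is $M$-Lipschitz. Given a lookahead $k$, set $t^-=\max\{1,t-k\}$ and $t^+=\min\{T,t+k\}$. The notation $O_\star(\cdot)$ hides polynomials in $\Gamma$ and the Lipschitz constant $L$, and nothing else.

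## 3 Two-Sided Noise Makes Every Demonstrator Optimal in Hindsight

In this section $f$ need only be measurable. Proofs are in Appendix A.

**Definition 3.1 (Two-sided noise).** At noise level $\sigma>0$, a demonstration is generated by

$$y_t=x_t+\sigma\xi_t,\qquad a_t=\mathsf a_t(\omega,y_{1:t}),\qquad u_t=a_t+\sigma z_t,$$

where the $\xi_t,z_t$ are independent standard Gaussian vectors, independent of $(\omega,x_1)$. We log both $\zeta_t$ and the demonstrator's *record* $Y_t=(y_t,a_t)$. Their joint law is $\mathbb Q$.

The demonstrator in $\mathbb Q$ may differ from the one in $\mathbb P$. In teleoperation, sensor noise is added to the display. For coordinates the demonstrator never sees, it can be added to the log afterwards.

**Practice 1 (Hindsight Cloning).** Collect data from $\mathbb Q$ and fit a policy $\hat\pi$, for example by minimizing the empirical version of

$$\sum_{t=1}^T\mathbb E_{\mathbb Q}\|\hat\pi(x_t,Y_{t:t^+})-u_t\|^2. \tag{3.1}$$

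The label is the executed, noisy action. The clean command, which is the label in ordinary noise injection, is now one of the inputs.

**Definition 3.2 (Soft optimal tracker).** Given a state $x$ and a reference $Y=Y_{s:s'}$, let $\mu_{x,Y}$ be the law on feasible sequences $\zeta_{s:s'}$ with $x_s=x$ given by

$$\mu_{x,Y}(du_{s:s'})\ \propto\ \exp\Big(-\frac1{2\sigma^2}\sum_{j=s}^{s'}\|\zeta_j-Y_j\|^2\Big)\,du_{s:s'}. \tag{3.2}$$

Let $\pi^\sigma(x,Y)$ be the mean of its first action.

By the Gibbs variational principle, $\mu_{x,Y}$ minimizes the expected tracking cost $\frac12\sum_j\|\zeta_j-Y_j\|^2$ minus $\sigma^2$ times the entropy of the actions. Thus $\pi^\sigma$ is maximum-entropy model predictive control, computed with the true dynamics. If $f$ is affine, $\pi^\sigma$ is exactly the linear-quadratic tracker, for every $\sigma$.

**Theorem 1.** *For every plant, every demonstrator and all $s\le s'$, the conditional law of $\zeta_{s:s'}$ given $(x_s,Y_{s:s'})$ under $\mathbb Q$ is $\mu_{x_s,Y_{s:s'}}$. In particular, $\pi^\sigma$ minimizes (3.1), and the excess risk of $\hat\pi$ is*

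$$J_{\rm Reg}(\hat\pi)=\sum_{t=1}^T\mathbb E_{\mathbb Q}\|(\hat\pi-\pi^\sigma)(x_t,Y_{t:t^+})\|^2 .$$

The demonstrator touches the plant only through its record, so it drops out of the likelihood once the record is fixed. It determines where the regression is trained, but has no effect on the regression function.

### 3.1 Suboptimal Approaches

The obvious extension of Theorem A(2) to random demonstrators is to fit a generative policy and measure its error in Wasserstein distance. This fails even for a memoryless plant.

**Proposition 3.1 (Direct generative cloning).** *Let $n\ge1$, $T=2n+2$, $f(x,u)=u$ on $\mathbb R^{2n}$, and $x_1=0$. There are a demonstrator that draws actions independently from a fixed law $\lambda$, and a randomized Markov policy $\tilde\pi$ that is $\mathrm{poly}(n)$-Lipschitz and $\mathrm{poly}(n)$-smooth for each value of its randomness, with the following properties. Under actuator noise uniform on a ball of any radius in $[0,1/2]$,*

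$$\sum_{t=1}^T\mathbb E\,W_2^2\big(\tilde\pi(\cdot\mid x_t),\lambda\big)\le3T^22^{-T/4},$$

*but the rollout of $\tilde\pi$ has $J_{\rm Traj}\ge T/3$.*

One could instead keep actuator noise and change the learner. For general demonstrators this also fails, once logs have finite precision.

**Proposition 3.2 (Actuator noise alone).** *Let $n\ge16$ be even and $T=n(n+1)$. There is a family of time-varying affine plants with $d_x=2$, $d_u=1$, $L=O(1)$ and $\Gamma=O(n)$, each with a deterministic demonstrator, such that:*

1. *Under any actuator perturbations bounded by $1$, the demonstrator stays within a constant multiple of their size of its clean trajectory.*
2. *Suppose demonstrations are collected under any fixed law of such perturbations and logged with independent $N(0,\varepsilon^2)$ measurement errors. Every learner given at most $\varepsilon^24^{n-11}/T$ demonstrations has $\mathbb EJ_{\rm Traj}\ge T/3$ on some member of the family. The learned policy may be randomized and history dependent.*

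These demonstrators have exponentially large Lipschitz constants, so the result is consistent with Theorem A(2). It shows that something must replace regularity of the demonstrator.

> **Key Findings**
> - Under two-sided noise, the hindsight regression target is an optimal tracker that depends only on the plant.
> - Matching the demonstrator's action distribution in Wasserstein distance is not enough, and neither is actuator noise alone.

## 4 Hindsight Cloning Prevents Compounding Error under Smooth, Stabilizable Dynamics

Theorem 1 concerns noisy records. At deployment the policy receives clean plans, which may be singular with respect to the training law, and it must contract errors far smaller than $\sigma$. We now show that it does. Proofs are in Appendix B.

**Practice 2 (Plan and Track).** Fit a generative model to clean demonstrations. Given $x_1$, sample a plan $\bar\tau=(\bar x_t,\bar u_t)_{t\le T}$, which need not be feasible. In state $\hat x_t$, play

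$$\hat u_t=\bar u_t+\hat\pi(\hat x_t,\bar\zeta_{t:t^+})-\hat\pi(\bar x_t,\bar\zeta_{t:t^+}). \tag{4.1}$$

The subtraction cancels the bias of $\hat\pi$. We allow disturbances at deployment: $\hat x_1=x_1+w_1$ and $\hat x_{t+1}=f(\hat\zeta_t)+w_{t+1}$. The **plan error** is $J_{\rm Plan}=\inf\mathbb E\|\bar\tau-\tau\|^2$, over couplings with $\tau\sim\mathbb P$ that share $x_1$. It is an ordinary generative modeling error and involves no rollout on the plant.

**Assumption 4.1 (Regularity and Stabilizability).** Let $L\ge1$, $M>0$ and $\Gamma\ge2$.

1. Both $f$ and $\hat\pi$ are $L$-Lipschitz and $M$-smooth. For $\hat\pi$ this holds jointly in its arguments, for each chunk length.
2. $\mathbb P$-almost every trajectory is $\Gamma$-stabilizable.
3. The lookahead is $k=\lceil20\Gamma\log(2L\Gamma)\rceil$.

The *window* of a sequence $Z$ centered at $t$ is $Z_{t^-:t^+}$, and its *shape* is $(t-t^-,t^+-t)$. For a set $S$ of windows, let $S^r$ be the set of windows at $\|\cdot\|_\infty$-distance less than $r$ from a member of $S$ of the same shape.

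**Assumption 4.2 (Coarse Coverage).** For some $r>0$, $\kappa\ge1$ and $\delta_0\ge0$, every Borel set $S$ of windows satisfies

$$\sum_{t=1}^T\mathbb P[\zeta_{t^-:t^+}\in S]\le\kappa\sum_{t=1}^T\mathbb Q[Y_{t^-:t^+}\in S^r]+\delta_0 .$$

This is the only link between the two datasets. It asks that the noisy data pass near each short piece of the clean data, at any time and in any order. Some link is unavoidable, since a demonstrator could respond to noise by going somewhere irrelevant. Section 5 verifies the assumption in several settings.

### 4.1 The Excitation That No Demonstrator Can Cancel

For a sequence $Z=(Z_j^x,Z_j^u)_{j=s}^{s'}$, define its *defect* and the Jacobian of the defect by

$$F(x,Z)=\big(Z_s^x-x,\ Z^x_{s+1}-f(Z_s),\ \dots,\ Z^x_{s'}-f(Z_{s'-1})\big),\qquad D(Z)=\nabla_ZF .$$

Let $\mathcal P(Z)$ be the orthogonal projection onto $\ker D(Z)$. This kernel consists of the first-order deviations that inputs can cause. Put $\gamma=10L\Gamma^{3/2}$, and let $D^+$ denote the pseudoinverse.

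**Proposition 4.1.** *Let Assumption 4.1 hold, and let $\|Y-W\|_\infty\le1/(4\gamma M)$ for a stabilizable segment $W$ of any length. For any $x$, let $Z\sim\mu_{x,Y}$ and $\theta=(Z-Y)/\sigma$. If $R\ge1$ and $\mathbb E\|\theta\|^3\le R^3$, then*

$$\|\mathrm{Cov}(\theta)-\mathcal P(Y)\|\le O_\star(M\sigma R^3),\qquad \|\mathbb EZ-Y+D(Y)^+F(x,Y)\|\le O_\star(M\sigma^2R^2).$$

Given the record, the true trajectory is therefore spread nearly isotropically over all deviations that inputs can cause, whatever the demonstrator did.

For a window $Z$ centered at $t$, let $\mathcal P^{xx}$ and $\mathcal P^{ux}$ be the state–state and action–state blocks of $\mathcal P(Z)$ at time $t$. Define the *mismatch*

$$\mathsf m(Z)=\big\|\nabla_x\hat\pi(Z_t^x,Z_{t:t^+})\,\mathcal P^{xx}-\mathcal P^{ux}\big\| .$$

By Proposition 4.1, this is approximately the conditional covariance between the regression residual and the state, divided by $\sigma^2$. Regression makes it small. The next result shows that this is all that stability needs.

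**Proposition 4.2.** *Let Assumption 4.1 hold. There are $\eta,c_0,C_0>0$, with $1/\eta,1/c_0,C_0=O_\star(1)$, such that the following holds. Let $\tau$ be $\Gamma$-stabilizable, with mismatch at most $\eta$ on every window. Then, for all plans and disturbances with $\|\bar\tau-\tau\|_\infty+\|w\|_\infty\le c_0/M$ and all $p\in[1,\infty]$,*

$$\|\hat\tau-\tau\|_p\le C_0\big(\|\bar\tau-\tau\|_p+\|w\|_p\big). \tag{4.2}$$

Together with Theorem 1, the two propositions give the main result.

**Theorem 2.** *There are $c,C>0$, with $1/c,C=O_\star(1)$, such that the following holds for all demonstrators. Let Assumptions 4.1 and 4.2 hold with $r\le c/M$. Fix $\delta\in(0,1)$, set $\Lambda=d+\log(\kappa T/\delta)$, and let $\sigma\le c/(M\Lambda^{3/2})$. Define*

$$J_{\rm Hind}(\hat\pi)=\sum_{t=1}^T\mathbb Q\big[\|(\hat\pi-\pi^\sigma)(x_t,Y_{t:t^+})\|>c\sigma\big]\ \le\ (c\sigma)^{-2}J_{\rm Reg}(\hat\pi).$$

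*With probability at least $1-\delta_0-\delta-C\kappa\Lambda^3J_{\rm Hind}(\hat\pi)$ over $\tau\sim\mathbb P$, the bound (4.2) holds simultaneously for all $p$ and all plans and disturbances with $\|\bar\tau-\tau\|_\infty+\|w\|_\infty\le c/M$. In particular, without disturbances,*

$$J_{\rm Traj}\le O_\star(1+M^2T)\,J_{\rm Plan}+O_\star(\kappa T\Lambda^3)\,\sigma^{-2}J_{\rm Reg}(\hat\pi)+T(\delta_0+\delta). \tag{4.3}$$

The amplification $C_0$ does not depend on $T$, $d$ or $\sigma$. The factors of $T$ in (4.3) only pay for failure events. The proof applies unchanged to time-varying $f_t$ and $\hat\pi_t$ if the center $t$ is made part of a window's shape.

Stabilizability cannot be dropped, even when the dynamics are known.

**Proposition 4.3.** *Let $f$ be differentiable and $\tau$ feasible. If some deterministic causal controller achieves $\|\hat\tau-\tau\|\le G\|w\|$ for all sufficiently small $w$, then $\tau$ is $G^2$-stabilizable.*

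So the learned amplification is polynomial in $L$ and in the best amplification achievable with full knowledge of the plant.

### 4.2 Realizability and Sample Complexity

A regular policy that fits the target exists, however irregular the demonstrator is.

**Proposition 4.4.** *Let $f$ be $L$-Lipschitz and $M$-smooth, with $M^2$-Lipschitz second derivative. There is a policy $\pi^\circ$, independent of the demonstrator, that is $O_\star(1)$-Lipschitz and $O_\star(M)$-smooth for chunks of every length and has the following property. For every lookahead $k\ge1$, time $t$ and $\ell\ge3$, outside an event of $\mathbb Q$-probability $e^{-\ell}$,*

$$\|(\pi^\circ-\pi^\sigma)(x_t,Y_{t:t^+})\|\le O_\star(M\sigma^2)(kd+\ell)$$

*whenever $Y_{t:t^+}$ is within $\|\cdot\|_\infty$-distance $1/(4\gamma M)$ of a stabilizable segment.*

After enlarging $L$ and $M$ by polynomial factors, $\pi^\circ$ satisfies Assumption 4.1. Its error is quadratic in $\sigma$, so it falls below the threshold $c\sigma/5$ used next once $M\sigma(d+\ell)$ is small.

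**Corollary 4.5.** *Let the hypotheses of Theorem 2 hold for every policy in a finite class $\Pi$. Suppose we have $n$ noisy demonstrations, where*

$$n\ \ge\ O_\star(\kappa T\Lambda^3)\,\delta^{-1}\big(d+\log(n/\delta)\big)\log(2|\Pi|/\delta),$$

*and some $\pi^\circ\in\Pi$ has $\mathbb Q[\|\pi^\circ-\pi^\sigma\|>c\sigma/5]\le\delta/n$ at every $t$.*

*Let $[\tau]$ be a rounding of $\tau$ to a grid, with $\|[\tau]-\tau\|_\infty\le\varepsilon\le c/M$. Suppose a finite class $\mathcal G$ of sequence models contains the law of $[\tau]$ given $x_1$, and we have at least $2\delta^{-2}\log(|\mathcal G|/\delta)$ clean demonstrations.*

*Then there is a supervised learner such that, with probability $1-5\delta$ over the data, its undisturbed rollout can be coupled with a fresh demonstration so that*

$$\|\hat\tau-\tau\|_\infty\le C_0\,\varepsilon\quad\text{with probability at least }1-\delta_0-3\delta .$$

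The planner is trained by maximum likelihood, and the tracker by a thresholded form of regression. The number of noisy demonstrations depends on neither $\varepsilon$ nor $\mathcal G$.

> **Key Findings**
> - The amplification is governed by the stabilizability of the plant. The stability of the demonstrator does not enter it.
> - Noisy data teach the feedback, and only coarse accuracy is needed. Clean data teach the behavior and set the final precision.

## 5 Worked Examples

**Hidden intentions.** Assumption 4.2 holds with $\kappa=1$ whenever $\mathbb P$ and $\mathbb Q$ can be coupled so that $\|Y-\tau\|_\infty<r$ with probability $1-\delta_0/T$. For example, let the seed select among time-varying, $L$-Lipschitz feedback laws with uniformly EISS closed loops. This allows hidden goals, routes and pauses, and it includes the expert of Theorem A(2). Two-sided noise acts on the selected loop as an input perturbation of norm at most $\sigma(L\|\xi_t\|+\|z_t\|)$. Sharing the seed therefore gives the coupling with $r=O(\sigma\sqrt{d+\log(T/\delta_0)})$, where the constant depends on $L$ and the EISS constants.

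**Gaits and play data.** Suppose every clean window is within distance less than $r$ of at least a fraction $\alpha$ of the noisy windows of its shape, in expectation. Then Assumption 4.2 holds with $\kappa=1/\alpha$ and $\delta_0=0$. The noisy data may drift in phase along a periodic gait, which EISS forbids, or may come from a different task.

**Affine plants.** If $f$ and $\hat\pi$ are affine, every $M>0$ is admissible, so $r$ may be arbitrarily large. The independent coupling then verifies Assumption 4.2 for any $\delta_0>0$. Theorem 2 thus holds with no condition on the demonstrator. On the family of Proposition 3.2, hindsight regression to accuracy $\sigma/\mathrm{poly}(T)$ gives amplification $\mathrm{poly}(T)$.

**A learner more stable than its demonstrator.** Take $x_{t+1}=2x_t+u_t$ and $x_1=0$. The demonstrator commands $0$ when $|y_t|\le1$ and $-2y_t$ otherwise. Its clean trajectory is zero. An exact copy of it turns a disturbance $\varepsilon$ into a unit error in about $\log_2(1/\varepsilon)$ steps. Hindsight cloning instead targets the linear-quadratic gain, which tends to $-(1+\sqrt5)/2$ as $k$ grows. The limiting closed loop contracts by the factor $(3-\sqrt5)/2$ per step.

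## 6 Related Work

Noise injection for imitation goes back to DART (Laskey et al. 2017), an alternative to the interactive DAgger (Ross et al. 2011). Pfrommer et al. (2022) showed that matching the derivatives of a stable expert controls compounding. Zhang et al. (2025) showed that only directions reachable from the inputs need supervision, and Proposition 4.2 builds on that idea.

For general demonstrators, the closest result is that of Block et al. (2023), who pair generative plans with stabilizing controllers supplied by an oracle. We learn the controller from non-interactive data. Methods that imitate a noisy expert (Maran et al. 2023; see also the log-loss analysis of Foster et al. 2024) are limited in precision by how far the noise moves the expert. Cao and Xie (2026) analyze quantized actions under stability and smoothness conditions. Pfrommer et al. (2023) learn local controllers from interactive rollouts.

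Theorem 1 combines two classical facts: the independence of state estimates from the control policy (Witsenhausen 1975), and the duality between smoothing and optimal control (Mitter and Newton 2003; Kappen 2005; Todorov 2008). To our knowledge, their combination into a data collection protocol with a demonstrator-independent regression target is new, as is the closed-loop guarantee.

Hindsight relabeling and inverse dynamics are widely used (Lynch et al. 2019; Ghosh et al. 2021; Du et al. 2023). Goal-conditioned targets generally depend on the behavior policy and can be far from optimal (Eysenbach et al. 2022). Schäfer et al. (2026) analyze the prediction error and sample efficiency of inverse dynamics models, whereas our concern is closed-loop stability.

## 7 Discussion and Limitations

Our guarantee asks more of the data than that of Zhang et al. We must be able to perturb and log everything the demonstrator learns about the state after the first step, and the plan must contain states as well as actions. For a smooth stabilizing expert, their simpler procedure suffices.

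The plant must be deterministic during noisy data collection, and Theorem 2 needs it to be smooth. Theorem 1 also holds with contacts, but we prove no closed-loop guarantee there. The bound (4.2) is local, so large disturbances would require replanning. We have not optimized the polynomial factors, and we report no experiments.

## Appendix A: Proofs and Additional Details for Section 3

### A.1 Proof of Theorem 1

Condition on $(\omega,x_1)$. Each of $y_1,u_1,\dots,y_{s'},u_{s'}$ is Gaussian given the earlier ones. Their joint density is therefore proportional to

$$\exp\Big(-\frac1{2\sigma^2}\sum_{j\le s'}\big(\|y_j-x_j\|^2+\|u_j-\mathsf a_j(\omega,y_{1:j})\|^2\big)\Big),$$

where $x_j$ is a function of $x_1$ and $u_{1:j-1}$.

Now also fix $y_{1:s'}$ and $u_{1:s-1}$. This fixes $x_s$, all commands $a_{1:s'}$, and all terms with $j<s$. As a function of $u_{s:s'}$, what remains is (3.2). It depends on the conditioning variables only through $(x_s,Y_{s:s'})$, so the tower property gives the first claim.

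Taking $[s,s']=[t,t^+]$ gives $\mathbb E[u_t\mid x_t,Y_{t:t^+}]=\pi^\sigma(x_t,Y_{t:t^+})$. The formula for the excess risk follows, since $u_t-a_t$ is square integrable. ∎

### A.2 Proof of Proposition 3.1

We use the near-uniformity of random subset sums, as in Impagliazzo and Naor (1996). Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $\lambda$ be uniform on the product of the unit circles.

Fix a smooth $h:\mathbb C\to\mathbb C$ with $|h|\le1$ and $h(v)=v/|v|$ for $|v|\ge1/2$. Fix a smooth $\beta:\mathbb C\to[0,1]$ with $\beta(0)=1$ and $\beta(v)=0$ for $|v|\ge1/2$. At each step, $\tilde\pi$ draws independent uniform $2^n$-th roots of unity $g_i$ and fair bits $m_{ij}$, and plays

$$u^i=\beta(x^1)\,g_i+(1-\beta(x^1))\prod_{j=1}^nh(x^j)^{2m_{ij}} .$$

All first and second partial derivatives are bounded by an absolute constant, which gives the regularity claim.

*Error on the data.* At $t=1$ the squared Wasserstein error is at most $n(\pi2^{-n})^2\le4n2^{-n/2}$. For $t\ge2$, every $|x_t^j|$ is at least $1/2$. The phases $\phi_j$ of $x_t$ are independent and uniform, because its law is invariant under rotation of each coordinate.

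Given $x_t$, the coordinates $u^i$ are independent with a common law $\nu$ on the circle. Its Fourier coefficients satisfy $|\hat\nu(l)|^2=\prod_j\cos^2(l\phi_j)$, which has mean $2^{-n}$ for $l\ne0$. Kantorovich duality, Cauchy–Schwarz and Parseval give

$$W_2^2(\nu,\mathrm{Unif})\le2W_1(\nu,\mathrm{Unif})\le2\Big(\sum_{l\ne0}|\hat\nu(l)|^2/l^2\Big)^{1/2}.$$

The right side has mean at most $4\cdot2^{-n/2}$. Summing over coordinates and times gives $4nT2^{-n/2}\le3T^22^{-T/4}$.

*Error of the rollout.* The coordinates of $\hat x_2$ are $2^n$-th roots of unity, and each step replaces them by products of their squares. Hence $\hat x_t=(1,\dots,1)$ at the $T/2$ times $t\ge n+2$. The demonstrator has $|x_t^1-1|\ge1$ with probability $2/3$ at each of these times. ∎

### A.3 Proof of Proposition 3.2

*Construction.* The state is $(v,h)$ and starts at zero. Time is divided into $n$ blocks of $n+1$ steps. The parameters are $|b|\le2^{-n}$ and $|\lambda_1|,\dots,|\lambda_n|\le64$. In block $i$,

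$$v\leftarrow v+2^{1-j}u\ \ \text{at step }j\le n,\qquad (v,h)\leftarrow(0,\ v+\lambda_ih+b)\ \ \text{at step }n+1 .$$

Any deviation can be removed by waiting for the next block and applying one input deviation at its first step to cancel the deviation of $\lambda_ih$. So $\Gamma=O(n)$.

Write $g=\lambda_ih+b$. The demonstrator commands $-2^{j-1}(v+g)$ at step $j\le n$, clipped to $[-2,2]$ when $j\ge2$. It commands $0$ at step $n+1$.

*The logs.* Let $p_j\in[-1,1]$ be the perturbations in a block. By induction, $v+g=2^{1-j}p_j$ after step $j\le n$. The commands are therefore $-g,-2p_1,\dots,-2p_{n-1},0$, and the block ends with $h=2^{1-n}p_n$. This proves part 1 and shows that $h\equiv0$ on clean demonstrations.

It also gives $|g|\le2^{8-n}$. For the same perturbations, each logged entry of $(v,h,a,u)$ thus differs by at most $2^{8-n}$ from its value on the *null* instance, where all parameters vanish. For $N$ demonstrations, the KL divergence from the null logs is at most $2NT4^{8-n}/\varepsilon^2$. By Pinsker's inequality, the total variation distance is at most $1/8$ when $N\le\varepsilon^24^{n-11}/T$.

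*Deployment.* As in the unstable lower bound of Simchowitz et al., fresh unknown gains prevent adaptation during the rollout. Draw the parameters independently and uniformly. Deploy a policy trained on null logs, which is independent of them. Let $h_i$ be the value of $h$ after block $i$.

The parameter $b$ has no effect until block $1$ ends, and $\lambda_i$ has none until block $i$ ends. If $U$ is uniform on $[-A,A]$, then $\mathbb E|U+v|^{-1/2}\le2A^{-1/2}$ for every $v$. Hence

$$\mathbb E|h_1|^{-1/2}\le2^{1+n/2},\qquad \mathbb E|h_i|^{-1/2}\le\tfrac14\,\mathbb E|h_{i-1}|^{-1/2}\quad(i\ge2).$$

For $i\ge n/2$, Markov's inequality gives $\Pr[|h_i|\le1]\le2^{3-n/2}\le1/32$. Training on the true logs changes this probability by at most $1/8$. Summing over the last $n/2$ blocks, the average of $J_{\rm Traj}$ over the family is at least $\frac T2(1-\frac1{32}-\frac18)\ge T/3$. ∎

## Appendix B: Proofs and Additional Details for Section 4

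### B.1 Proof Preliminaries

Fix a $\Gamma$-stabilizable trajectory. Let $V_{t,s}(v)$ be the minimum of $\sum_{j=t}^s\|\psi_j\|^2$ over solutions of the linearized dynamics with $\psi_t^x=v$. The minimizer is unique and linear in $v$. Let $K_tv$ be its first action when $s=t^+$. Define

$$\Phi_{t,j}=(A_{t-1}+B_{t-1}K_{t-1})\cdots(A_j+B_jK_j),\qquad\Phi_{t,t}=I,\qquad\rho=1-\tfrac1{4\Gamma}.$$

The first lemma is the standard stability argument for receding-horizon control without a terminal cost (Grimm et al. 2005).

**Lemma B.1.** *For $j\le t$, $\ \big\|\binom{I}{K_t}\Phi_{t,j}\big\|\le\sqrt\Gamma\,\rho^{t-j}$. In particular, $\|K_t\|\le\sqrt\Gamma$.*

*Proof.* We have $\|v\|^2\le V_{t,s}(v)\le\Gamma\|v\|^2$. Let $\psi$ be the minimizer for $s=t^+$. Its tails are also minimizers, so

$$V_{j+1,s}(\psi^x_{j+1})=V_{j,s}(\psi_j^x)-\|\psi_j\|^2\le(1-1/\Gamma)\,V_{j,s}(\psi_j^x).$$

If $s<T$, then $s=t+k$ and $\|\psi_s^x\|^2\le\Gamma e^{-k/\Gamma}\|v\|^2\le\|v\|^2/(2\Gamma)$. Replacing $\psi_s$ by the minimizer for $V_{s,s+1}(\psi_s^x)$ then extends $\psi$ by one step, at extra cost at most $\|v\|^2/2$. If $s=T$, no extension is needed. Writing $V_t=V_{t,t^+}$, in both cases

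$$V_{t+1}\big((A_t+B_tK_t)v\big)\le V_t(v)-\tfrac12\|v\|^2\le\rho^2V_t(v).$$

Iterate this and use $\|(v,K_tv)\|^2\le V_t(v)\le\Gamma\|v\|^2$. ∎

Let $W$ be a segment of this trajectory. On its interval, define

$$H\psi=(\psi_j^u-K_j\psi_j^x)_j,\qquad G(Z)=\binom{D(Z)}{H}.$$

Then $\|H\|\le1+\sqrt\Gamma$. The matrix $G(Z)$ is always invertible, since $G(Z)\psi=(h,\nu)$ can be solved uniquely forward in time.

**Lemma B.2.** *We have $\|G(W)^{-1}\|\le\gamma$. If $\|Z-W\|_\infty\le1/(2\gamma M)$, then*

$$\|G(Z)^{-1}\|\le2\gamma,\qquad\|D(Z)^+\|\le2\gamma,\qquad\|\mathcal P(Z)-\mathcal P(W)\|\le3\gamma M\|Z-W\|_\infty .$$

*Proof.* The solution of $G(W)\psi=(h,\nu)$ satisfies

$$\psi_s^x=h_s,\qquad\psi_{j+1}^x=(A_j+B_jK_j)\psi_j^x+B_j\nu_j+h_{j+1},\qquad\psi_j^u=K_j\psi_j^x+\nu_j .$$

Lemma B.1 and Young's convolution inequality give $\|\psi\|\le4\Gamma^{3/2}(\|h\|+L\|\nu\|)+\|\nu\|\le\gamma\|(h,\nu)\|$.

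The difference $G(Z)-G(Z')$ has at most one nonzero block in each block row and column, so its norm is at most $M\|Z-Z'\|_\infty$. A Neumann series now bounds $G(Z)^{-1}$. Its first block column is a right inverse of $D(Z)$, which bounds $D(Z)^+$.

Finally,

$$\mathcal P(Z)-\mathcal P(W)=(I-\mathcal P(W))\mathcal P(Z)-\mathcal P(W)(I-\mathcal P(Z)).$$

The first term equals $D(W)^+(D(W)-D(Z))\mathcal P(Z)$. The transpose of the second has the same form with $Z$ and $W$ exchanged. ∎

We also need a moment bound. Under $\mathbb Q$, the vector $\theta=(\zeta_{s:s'}-Y_{s:s'})/\sigma$ is standard Gaussian in dimension $N=(s'-s+1)d$, so $\mathbb E\|\theta\|^\ell\le(N+\ell)^{\ell/2}$. For $\ell\ge3$ and $R=3\sqrt{N+\ell}$, the inequalities of Jensen and Markov give

$$\mathbb Q\Big[\mathbb E\big[\|\theta\|^3\,\big|\,x_s,Y_{s:s'}\big]>R^3\Big]\le R^{-\ell}\,\mathbb E\|\theta\|^\ell\le e^{-\ell}. \tag{B.1}$$

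### B.2 Proof of Proposition 4.1

Write $\epsilon=M\sigma$, $D=D(Y)$, $\mathcal P=\mathcal P(Y)$ and $\Sigma=\mathrm{Cov}(\theta)$.

*Directions orthogonal to the kernel.* Since $F(x,Z)=0$, Taylor's theorem gives $\|\sigma^{-1}F(x,Y)+D\theta\|\le\epsilon\|\theta\|^2$. As $I-\mathcal P=D^+D$,

$$\|(I-\mathcal P)\theta+\sigma^{-1}D^+F(x,Y)\|\le2\gamma\epsilon\|\theta\|^2. \tag{B.2}$$

*Directions in the kernel.* We integrate by parts in stabilized coordinates, which avoids any exponential open-loop growth. Put $\nu=H\theta$. The map from the actions of $Z$ to $\nu$ is a triangular $C^1$ bijection with constant Jacobian determinant. Hence $\nu$ has density proportional to $\exp(-\|\theta(\nu)\|^2/2)$.

Differentiating $F(x,Y+\sigma\theta)=0$ and $H\theta=\nu$ gives

$$J:=\frac{\partial\theta}{\partial\nu}=G(Z)^{-1}\binom0I .$$

Let $\Psi=G(Y)^{-1}\binom0I$. Then $\Psi H\mathcal P=\mathcal P$, because $\Psi H$ is the identity on $\ker D$.

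Choose a smooth cutoff $\chi(\theta)\in[0,1]$ that equals $1$ for $\|\theta\|\le1/(8\gamma\epsilon)$, vanishes for $\|\theta\|\ge1/(4\gamma\epsilon)$, and has $\|\nabla\chi\|\le16\gamma\epsilon$. On its support $\|Z-W\|_\infty\le1/(2\gamma M)$. There, Lemma B.2 gives $\|J\|\le2\gamma$ and $\|J-\Psi\|\le4\gamma^2\epsilon\|\theta\|$. Since also $1-\chi\le8\gamma\epsilon\|\theta\|$, we have everywhere

$$\|\chi J-\Psi\|\le20\gamma^2\epsilon\|\theta\|,\qquad\|\nabla\chi^\top J\|\le32\gamma^2\epsilon. \tag{B.3}$$

The cutoff has compact support in $\nu$, because $\|\nu\|\le\|H\|\|\theta\|$. For any affine function $g$ of $\theta$, integration by parts in $\nu$ gives

$$\mathbb E[\chi\,g\,\theta^\top J]=\mathbb E[\chi\,(\nabla g)J]+\mathbb E[g\,\nabla\chi^\top J]. \tag{B.4}$$

*The mean.* Take $g=1$. By (B.3), $\|\Psi^\top\mathbb E\theta\|=O_\star(\epsilon R^2)$. Since $\mathcal P=\mathcal PH^\top\Psi^\top$, also $\|\mathcal P\,\mathbb E\theta\|=O_\star(\epsilon R^2)$. Adding the expectation of (B.2) proves the claim about the mean.

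*The covariance.* Take $g=\theta-\mathbb E\theta$. By (B.3) and Hölder's inequality, $\|\Sigma\Psi-\Psi\|=O_\star(\epsilon R^3)$. Multiplying on the right by $H\mathcal P$ gives $\|\Sigma\mathcal P-\mathcal P\|=O_\star(\epsilon R^3)$. By (B.2), $(I-\mathcal P)\theta$ is within $2\gamma\epsilon\|\theta\|^2$ of a constant, so $\|\Sigma(I-\mathcal P)\|=O_\star(\epsilon R^3)$. Adding the two bounds finishes the proof. ∎

### B.3 Proof of Proposition 4.2

Let $\hat K_t=\nabla_x\hat\pi(x_t,\zeta_{t:t^+})$ and $\Delta_t=\hat K_t-K_t$, so that $\|\Delta_t\|\le2L\sqrt\Gamma$. Set $\eta=(32k^2\gamma^2L\sqrt\Gamma)^{-1}$.

*Step 1: the gain is correct on responses to recent inputs.* Let $W$ be the window of $\tau$ centered at $t$. Let $\iota v$ be the sequence with $v$ in the state slot at time $t$ and zeros elsewhere.

The vector $\psi=\mathcal P(W)\iota v$ minimizes $\|\psi-\iota v\|^2$ over $\ker D(W)$. Its part on $[t,t^+]$ must therefore attain $V_{t,t^+}(\psi_t^x)$, and so $\psi_t^u=K_t\psi_t^x$. Thus $\mathcal P^{ux}=K_t\mathcal P^{xx}$, and $\|\Delta_t\mathcal P^{xx}\|=\mathsf m(W)\le\eta$. For every $\psi\in\ker D(W)$, it follows that

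$$\|\Delta_t\psi_t^x\|=\|\Delta_t\iota^\top\mathcal P(W)\psi\|\le\|\Delta_t\mathcal P^{xx}\Delta_t^\top\|^{1/2}\|\psi\|\le\frac{\|\psi\|}{4k\gamma}.$$

Apply this to $\psi=G(W)^{-1}(0,\nu)$, with $\nu$ supported at a single time $j\in[t^-,t-1]$. Then $\psi_t^x=\Phi_{t,j+1}B_j\nu_j$ and $\|\psi\|\le\gamma\|\nu_j\|$. Hence

$$\|\Delta_t\Phi_{t,j+1}B_j\|\le\frac1{4k}\qquad(1\le t-j\le k). \tag{B.5}$$

*Step 2: the linearized loop is stable.* For a block lower triangular matrix $X$, let $[X]=\sum_{i\ge0}\max_t\|X_{t,t-i}\|$. This norm is submultiplicative and dominates every $\ell^p$ operator norm.

Let $\boldsymbol\Phi$ have blocks $\Phi_{t,j}$ for $j\le t$. Let $\boldsymbol\Delta$ be block diagonal with blocks $\Delta_t$, and let $\mathbf B$ have blocks $\mathbf B_{j+1,j}=B_j$. Lemma B.1 gives $[\boldsymbol\Phi]\le4\Gamma^{3/2}$. Using (B.5) for lags up to $k$ and Lemma B.1 for longer lags,

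$$[\boldsymbol\Delta\boldsymbol\Phi\mathbf B]\le\tfrac14+8L^2\Gamma^2\rho^k\le\tfrac14+8L^2\Gamma^2(2L\Gamma)^{-5}\le\tfrac12 .$$

Suppose $e_1=n_1$ and $e_{t+1}=(A_t+B_t\hat K_t)e_t+n_{t+1}$. Then $e=\boldsymbol\Phi(\mathbf B\boldsymbol\Delta e+n)$. Solving, $e=\hat{\boldsymbol\Phi}n$, where

$$\hat{\boldsymbol\Phi}=\boldsymbol\Phi+\boldsymbol\Phi\mathbf B(I-\boldsymbol\Delta\boldsymbol\Phi\mathbf B)^{-1}\boldsymbol\Delta\boldsymbol\Phi,\qquad[\hat{\boldsymbol\Phi}]=O_\star(1).$$

*Step 3: the nonlinear loop.* Let $e_t=\hat x_t-x_t$, $b_t=\|\bar\zeta_{t:t^+}-\zeta_{t:t^+}\|$ and $\varepsilon_p=\|\bar\tau-\tau\|_p+\|w\|_p$. Then $\|b\|_p\le(k+1)\varepsilon_p$. In particular, $Mb_t\le1$ if $c_0\le1/(k+1)$.

By (4.1), $\hat u_t-u_t$ differs from $\hat\pi(\hat x_t,\zeta_{t:t^+})-\hat\pi(x_t,\zeta_{t:t^+})$ by at most $4Lb_t$. Therefore

$$\|\hat u_t-u_t\|\le L\|e_t\|+4Lb_t,\qquad\|\hat u_t-u_t-\hat K_te_t\|\le M\|e_t\|^2+4Lb_t. \tag{B.6}$$

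Expanding $f$ at $\zeta_t$ shows that $e$ obeys the recursion of Step 2, with

$$n_1=w_1,\qquad\|n_{t+1}\|\le O_\star(1)\big(M\|e_t\|^2+b_t\big)+\|w_{t+1}\| .$$

Since $\hat{\boldsymbol\Phi}$ is lower triangular, there is $C_1=O_\star(1)$ such that, for all $t$ and $p$,

$$\|e_{1:t}\|_p\le C_1\big(M\|e_{1:t-1}\|_\infty\|e_{1:t-1}\|_p+\varepsilon_p\big).$$

Take also $c_0\le1/(4C_1^2)$. Induction on $t$ with $p=\infty$ gives $\|e\|_\infty\le2C_1\varepsilon_\infty\le1/(2C_1M)$. Substituting this back gives $\|e\|_p\le2C_1\varepsilon_p$ for every $p$. The first bound in (B.6) controls the actions. ∎

### B.4 Proof of Theorem 2

We first convert regression error on a noisy window into mismatch on a nearby clean window.

**Lemma B.3.** *In Proposition 4.1, let $W$ and $Y$ be windows of the same shape, indexed with center $t$. Suppose $\|Y-W\|_\infty\le r\le1/(4\gamma M)$ and $M\sigma R^3\le1$. Put $g=\sigma^{-1}(\hat\pi-\pi^\sigma)(Z_t^x,Y_{t:t^+})$. If $\beta\in(0,1]$ and $q=\mu_{x,Y}[\|g\|>\beta]\le1/4$, then*

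$$\mathsf m(W)\le O_\star\big(\beta+R^2q^{1/3}+M\sigma R^3+Mr\big).$$

*Proof.* Let $\varphi=\theta_t^x-\mathbb E\theta_t^x$. We evaluate $\mathbb E[g\varphi^\top]$ in two ways.

By (3.2), the law of $Z_{t:t^+}$ given the earlier actions is $\mu_{Z_t^x,Y_{t:t^+}}$. Hence $\pi^\sigma(Z_t^x,Y_{t:t^+})=\mathbb E[Z_t^u\mid Z_t^x]$. Expanding $\hat\pi$ in its first argument at $y_t$ gives

$$\big\|\mathbb E[g\varphi^\top]-\big(\nabla_x\hat\pi(y_t,Y_{t:t^+})\Sigma^{xx}-\Sigma^{ux}\big)\big\|\le2M\sigma R^3,$$

where $\Sigma^{xx},\Sigma^{ux}$ are the blocks of $\mathrm{Cov}(\theta)$ at time $t$. By Proposition 4.1,

$$\mathsf m(Y)\le\|\mathbb E[g\varphi^\top]\|+O_\star(M\sigma R^3).$$

Next, write $g=g_0+\tilde g$, where $g_0=\sigma^{-1}(\hat\pi(y_t,Y_{t:t^+})-a_t)$ is constant. Then $\|\tilde g\|\le L\|\theta\|+\|\mathbb E[\theta_t^u\mid Z_t^x]\|$, so $\|\tilde g\|_{L^3}\le2LR$. With probability at least $1-\frac18-\frac14>0$, both $\|\tilde g\|\le4LR$ and $\|g\|\le1$. It follows that $\|g_0\|\le5LR$ and $\|g\|_{L^3}\le7LR$. Splitting on the event $\|g\|\le\beta$ and applying Hölder's inequality,

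$$\|\mathbb E[g\varphi^\top]\|\le\beta\|\Sigma\|^{1/2}+14LR^2q^{1/3}=O_\star(\beta+R^2q^{1/3}).$$

Finally, smoothness of $\hat\pi$ and Lemma B.2 give $|\mathsf m(W)-\mathsf m(Y)|\le(\sqrt{k+2}+6L\gamma)Mr$. ∎

*Proof of Theorem 2.* Let $S$ be the set of windows of $\Gamma$-stabilizable trajectories with mismatch greater than $\eta$. It is a countable union of compact sets, hence Borel. Put

$$\ell=3+\log(\kappa T/\delta),\qquad R=3\sqrt{(2k+1)d+\ell}=O_\star(\Lambda^{1/2}).$$

Then $M\sigma R^3=O_\star(c)$ and $Mr\le c$. Choose $c\le c_0$, with $1/c=O_\star(1)$, small enough that Lemma B.3 applies with $\beta=c$ and gives $\mathsf m(W)\le\eta$ whenever $q\le c^3R^{-6}$.

Fix $t$ and condition on $\mathcal H=(x_{t^-},Y_{t^-:t^+})$. By Theorem 1, the true window has law $\mu_{x_{t^-},Y_{t^-:t^+}}$. If $Y_{t^-:t^+}\in S^r$, then Lemma B.3 forces at least one of

$$\mathbb E[\|\theta\|^3\mid\mathcal H]>R^3,\qquad\mathbb Q\big[\|(\hat\pi-\pi^\sigma)(x_t,Y_{t:t^+})\|>c\sigma\ \big|\ \mathcal H\big]>c^3R^{-6}.$$

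Bound the probability of the first event by (B.1), and that of the second by Markov's inequality. Summing over $t$,

$$\sum_t\mathbb Q[Y_{t^-:t^+}\in S^r]\le Te^{-\ell}+c^{-3}R^6J_{\rm Hind}(\hat\pi).$$

By Assumption 4.2, a clean demonstration has some window in $S$ with probability at most $\delta_0+\delta+O_\star(\kappa\Lambda^3)J_{\rm Hind}(\hat\pi)$. Otherwise Proposition 4.2 applies, which proves the first claim.

For (4.3), fix a coupling of $\bar\tau$ and $\tau$. The event $\|\bar\tau-\tau\|_\infty>c/M$ has probability at most $c^{-2}M^2\,\mathbb E\|\bar\tau-\tau\|^2$. Bound the loss by $T$ on this event and on the failure event above, and use (4.2) with $p=2$ elsewhere. Then take the infimum over couplings. ∎

### B.5 Proof of Proposition 4.3

With $w=0$ the controller reproduces $\tau$. Now apply the single disturbance $w_t=\varepsilon v$. By causality, $\hat\tau$ agrees with $\tau$ before time $t$, and $\hat x_t-x_t=\varepsilon v$. The sequences $(\hat\tau-\tau)/\varepsilon$ have norm at most $G\|v\|$. Any limit point as $\varepsilon\to0$ solves the linearized dynamics from $v$, with cost at most $G^2\|v\|^2$. ∎

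### B.6 Proof of Proposition 4.4

We use one Gauss–Newton step toward feasibility, extended smoothly to all inputs. Choose a smooth compactly supported $h$ with $h(\lambda)=1/\lambda$ on $[(2\gamma)^{-2},(2L)^2]$, whose support, values and first four derivatives are bounded by $O_\star(1)$. With $D=D(Y)$ and $F=F(x,Y)$, let $\pi^\circ(x,Y)$ be the first action of the sequence

$$Y-D^\top h(DD^\top)\,\frac{F}{\sqrt{1+M^2\|F\|^2}} .$$

*Regularity.* For symmetric $X$, write $h(X)=\int\hat h(s)e^{isX}ds$. This bounds the map $X\mapsto h(X)$ and its first two derivatives by $\int(1+s^2)|\hat h(s)|\,ds=O_\star(1)$, in every dimension. The matrix $D(Y)$ has norm at most $2L$, is $M$-Lipschitz, and has an $M^2$-Lipschitz derivative. The last factor is bounded by $1/M$, and is $O_\star(1)$-Lipschitz and $O_\star(M)$-smooth. The product rule gives the stated regularity, uniformly in the chunk length.

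*Accuracy.* By (B.1), outside an event of probability $e^{-\ell}$ the moment condition of Proposition 4.1 holds on $[t,t^+]$ with $R^2=9((k+1)d+\ell)$. Near a stabilizable segment, Lemma B.2 gives $D^\top h(DD^\top)=D^+$.

Moreover, $\|F(x,Y)\|=\|F(x,Y)-F(x,Z)\|\le2L\sigma\|\theta\|$ for every feasible $Z$ starting at $x$. Hence $\|F\|\le2L\sigma R$. The normalization changes $F$ by at most $M\|F\|^2=O_\star(M\sigma^2R^2)$. The estimate of the mean in Proposition 4.1 finishes the proof. ∎

### B.7 Proof of Corollary 4.5

*The tracker.* We compare policies only where they disagree substantially, in the spirit of Amortila et al. (2024). From each noisy demonstration, take a uniformly random time and its input–label pair $(X_i,u_i)$. Put $\alpha=c\sigma/5$.

For $\pi,\pi'\in\Pi$, let $I(\pi,\pi')$ be the set of $i$ with $\|\pi'(X_i)-\pi(X_i)\|\ge4\alpha$, and let $v_i$ be the unit vector along this difference. Define

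$$\mathsf S(\pi,\pi')=\sum_{i\in I(\pi,\pi')}\big(\langle v_i,u_i-\pi(X_i)\rangle-2\alpha\big),\qquad\hat\pi\in\arg\min_\pi\max_{\pi'}\mathsf S(\pi,\pi').$$

By Theorem 1, the residual is $N_i=u_i-\pi^\sigma(X_i)=\sigma(z_i-\mathbb E[z_i\mid X_i])$. Let $\lambda=d+\log(n/\delta)$. Since $\mathbb Ee^{\|z_i\|^2/4}\le e^d$, with probability $1-2\delta$ every $i$ satisfies both

$$\|(\pi^\circ-\pi^\sigma)(X_i)\|\le\alpha,\qquad\mathbb E[e^{\|z_i\|^2/4}\mid X_i]\le e^\lambda .$$

Condition on such inputs. Jensen's inequality gives $\mathbb E[e^{\|z_i\|^2/(4\lambda)}\mid X_i]\le e$. The variables $\langle v_i,N_i\rangle$ are therefore independent, centered and subgaussian, with variance proxy $s^2=O(\sigma^2\lambda)$.

Let $m_\pi=|I(\pi,\pi^\circ)|$ and $\ell=\log(2|\Pi|/\delta)$. With probability $1-\delta$, for all $\pi\in\Pi$,

$$\Big|\sum_{i\in I(\pi,\pi^\circ)}\langle v_i,N_i\rangle\Big|\le s\sqrt{2m_\pi\ell}\le\frac{\alpha m_\pi}2+\frac{s^2\ell}\alpha .$$

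Consequently,

$$\mathsf S(\pi^\circ,\pi)\le\frac{s^2\ell}\alpha,\qquad\mathsf S(\pi,\pi^\circ)\ge\frac{\alpha m_\pi}2-\frac{s^2\ell}\alpha .$$

The definition of $\hat\pi$ now gives $m_{\hat\pi}\le4s^2\ell/\alpha^2=O_\star(\lambda\ell)$.

By a Chernoff bound, with probability $1-\delta$ every $\pi\in\Pi$ satisfies

$$n\Pr\big[\|\pi(X)-\pi^\circ(X)\|\ge4\alpha\big]\le\max\{2m_\pi,8\ell\}.$$

Hence $J_{\rm Hind}(\hat\pi)\le O_\star(T\lambda\ell/n)$. The assumed sample size makes $C\kappa\Lambda^3J_{\rm Hind}(\hat\pi)\le\delta$.

*The planner.* We use the standard maximum likelihood argument, as in Foster et al. (2024). Let $g^\star\in\mathcal G$ be the true law, and put $\mathsf H^2(g)=\mathbb E_{x_1}\sum(\sqrt g-\sqrt{g^\star})^2$.

On $n'$ clean demonstrations, the square root of the likelihood ratio of $g$ to $g^\star$ has mean $(1-\mathsf H^2(g)/2)^{n'}$. By Markov's inequality and a union bound, with probability $1-\delta$ the maximum likelihood model satisfies $\mathsf H^2\le2\log(|\mathcal G|/\delta)/n'\le\delta^2$.

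Total variation is at most $\mathsf H$, so the plan can be coupled to equal $[\tau]$ with probability $1-\delta$. Theorem 2 with $p=\infty$ completes the proof. ∎
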